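\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\alg}{\textsc{Sym-PSGD}}

\title{Permutation Symmetry Makes the Bit Complexity of\\ Non-Convex Decentralized Learning Independent of Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression reduces the bits that decentralized learning spends on each parameter, but the total still grows with the width of the neural network (NN). We show that this growth stops once the loss is invariant under permutations of hidden neurons and has a $\rho$-Lipschitz Hessian. At a model of Euclidean norm at most $R$, the gradient of every such loss lies within $\epsilon$ of a single subspace. This subspace is computed from the model alone, and its dimension does not depend on the width. The result is a decentralized proximal SGD method with rate $\mathcal O(1/\sqrt{nT})$ and messages of width-independent size. We also prove a matching lower bound against all interactive randomized protocols. For two nodes, two hidden layers of width $m$, $K$-smooth losses and initial gap $\Delta$, descending to an $\epsilon$-stationary point takes
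\[
\Theta\Big(\frac{K\Delta}{\epsilon^2}\,\min\Big\{m^2,\ \Big(\frac{\rho R^2}{\epsilon}\Big)^4\Big\}\Big)
\]
bits in an explicit range of the parameters. Second-order stationary points and approximate global minima also have width-independent cost.
\end{abstract}

\section{Introduction}

In decentralized learning, nodes keep their data and exchange model updates over rate-limited links. These updates are very large for over-parameterized NNs, since two hidden layers of width $m$ already have $d\ge m^2$ parameters. Campbell, Liu, Woldemariam and Scaglione \cite{malcom} proposed to design the code together with the structure of the model. Their method, \textsc{Malcom-PSGD}, regularizes with the $\ell_1$ norm and describes a quantized residual by the histogram of its values and the positions of those values. For Laplace residuals they report $\mathcal O(d)$ bits per iteration.

The histogram is cheap, and the factor $d$ pays for the positions. Yet the loss of an NN does not depend on the order of its neurons. This suggests asking whether a structure that NNs already have, namely permutation symmetry, can remove the factor $d$.

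\textbf{Related Work.} Quantized and residual-based methods \cite{qsgd,choco,malcom} treat the gradient as an arbitrary vector of $\R^d$. For arbitrary losses, $\Omega(d)$ bits are necessary \cite{tl}. The lower bounds of \cite{huang,tyurin} also capture the number of iterations, but they restrict the algorithm and the compressor. Communication logarithmic in $d$ is known for convex learning in $\ell_1$ geometry \cite{acharya}. PowerSGD \cite{powersgd} sends low-rank factors, whose size is linear in the width.

Symmetry has mostly been used to study loss landscapes \cite{fukumizu,simsek} and to grow networks by splitting neurons \cite{splitting}. Ziyin et al.\ \cite{ziyin} argue that regularized training leaves boundedly many distinct neurons. Wang et al.\ \cite{wang} compress symmetric functions of many objects of fixed dimension by matching moments. In a deep NN, however, the dimension of a neuron itself grows with the width. The closest mathematical ideas concern scalar variables. Nemirovskii and Semenov \cite{ns} used symmetric functions on Hilbert space to show that uniform continuity of the second derivative is a rigid condition. Timofte \cite{timofte} showed that positivity of a symmetric polynomial can be tested on points with few distinct coordinates.

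\textbf{The Gap.} To our knowledge, no earlier work determines what symmetry is worth in bits. Counting alone suggests that it is worth little, because reordering the neurons accounts for only $\mathcal O(m\log m)$ of the $m^2$ bits. The answer turns out to depend on the smoothness of the Hessian.

\textbf{Our Contributions.}
\begin{itemize}
\item We prove that the gradient of a smooth invariant loss is close to a low-rank term plus a multiple of the weights. The row and column spaces of the low-rank term are determined by the weights, so they need not be sent. The error bound is independent of width and depth (Theorem~\ref{th:sub}).
\item We use this in \alg, which has the rate of uncompressed proximal SGD with messages of width-independent size (Theorems~\ref{th:conv} and~\ref{th:upper}). It needs no sparsity and no model for the residuals.
\item We prove a matching lower bound on the total communication of any protocol (Theorem~\ref{th:lower}). It also shows that symmetry saves nothing when only the gradient is Lipschitz.
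\item We show that every model can be replaced, without data, by one with $3k$ distinct neurons per layer. The expected loss changes by at most $\rho R^3/\sqrt k$, and this rate is optimal (Theorem~\ref{th:narrow}).
\end{itemize}

\section{Learning Symmetric Models}

There are $n\ge2$ nodes on a connected graph, and they minimize
\begin{equation}\label{eq:obj}
\cF(x)=F(x)+h(x),\qquad F=\frac1n\sum_{i=1}^nF_i .
\end{equation}
Here $F_i$ is the average of the sample losses $f_i(\cdot;\xi)$ at node $i$, and $h$ is a known convex regularizer. All nodes know the initial model $x^{(0)}$. Local computation is exact and free.

\textbf{Architecture.} An architecture consists of \emph{groups} of neurons and a set $\cA$ of weight matrices. Group $v$ has $m_v$ neurons and is either hidden or visible. Each matrix $W_a$, $a\in\cA$, joins two different groups, which index its rows and columns. Several matrices may join the same pair, as the taps of a convolution do. We then write $a\parallel b$ and orient them alike. A bias joins a group to a visible group of size one. Visible groups have at most $p$ neurons, and each hidden group meets at most $D$ matrices.

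The model is $x=(W_a)_{a\in\cA}\in\R^d$, with the Euclidean norm. Let $X_v$ be the matrix whose $i$-th row lists all weights of neuron $i$ of group $v$. Thus $X_v$ places the matrices that meet $v$ side by side, transposed where necessary, and
\begin{equation}\label{eq:mass}
\sum_v\|X_v\|_F^2=2\|x\|^2 .
\end{equation}
A function is \emph{invariant} if it is unchanged when the rows of $X_v$ are permuted, for any hidden $v$.

\begin{assumption}\label{as}
Each sample loss is invariant, has a $K$-Lipschitz gradient, and has a Hessian that is $\rho$-Lipschitz in operator norm. Its gradient at $x^{(0)}$ has norm at most $G$.
\end{assumption}

These constants need not grow with the width. Consider a feed-forward NN of fixed depth with bounded data and a smooth loss. Let the activation vanish at zero and have three bounded derivatives, as $\tanh$ and GELU do. We have $\|Wz\|\le\|W\|_F\|z\|$, and $\|z\odot z'\|\le\|z\|\|z'\|$ for the entrywise product. Hence the chain rule bounds the loss and its first three derivatives on any fixed ball, independently of the widths. A radial cutoff outside the ball makes the bounds global and preserves invariance.

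Below, $c$ and $C$ denote positive absolute constants that may change between occurrences. The constant $C_\cA$ depends only on $|\cA|$.

\section{Proposed Decentralized Algorithm}

Each iteration of \alg\ has four steps: \emph{subspace construction}, \emph{residual quantization}, \emph{aggregation} and a \emph{proximal update}. They are listed in Algorithm~\ref{alg}.

\textbf{Subspace Construction.} Fix $x$ and an integer $k\ge1$. Call a group \emph{wide} if it is hidden and $m_v\ge k+2$. In a wide group, the $k$ neurons of largest norm are \emph{heavy} and the others are \emph{light}. Let $Q_v$ be the orthogonal projector onto the vectors in $\R^{m_v}$ that are supported on light neurons and sum to zero. For the other groups put $Q_v=0$ and $E_v=\R^{m_v}$. For wide $v$, let $E_v\subseteq\R^{m_v}$ be spanned by
\begin{enumerate}
\item[(i)] the range of $I-Q_v$;
\item[(ii)] the columns of $W_a(I-Q_u)$, for every matrix $a$ joining $v$ to a group $u$, written with its rows in $v$;
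\item[(iii)] $k$ leading left singular vectors of $X_v$.
\end{enumerate}
Then $\dim E_v\le(D+2)(k+p)$ for every $v$. Let $\cS_k(x)$ be the space of tuples whose component $a$, joining $v$ and $u$, has the form
\begin{equation}\label{eq:form}
C_a+\sum_{b\parallel a}\lambda_{ab}W_b,\qquad C_a\in E_v\otimes E_u,\quad\lambda_{ab}\in\R .
\end{equation}
The sum is present only when $v$ and $u$ are both wide. Thus
\begin{equation}\label{eq:dim}
\dim\cS_k(x)\le\min\{d,\ C_\cA(k+p)^2\}.
\end{equation}

\begin{theorem}\label{th:sub}
For every $x$, every $k\ge1$, and every invariant $f$ with $\rho$-Lipschitz Hessian,
\[
\operatorname{dist}\big(\nabla f(x),\cS_k(x)\big)\le\frac{22\sqrt D\,\rho\,\|x\|^2}{\sqrt k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sub}. The model $x$ may be dense, of full rank, and have no two equal neurons. What the proof uses is that exchanging two light neurons barely moves $x$, so the Hessian nearly commutes with the exchange.

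\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} step $\eta$, accuracy $\delta$, radius $\bar R$. Set $k=\max\{1,\lceil D(44\rho\bar R^2/\delta)^2\rceil\}$ and $y_i^{(-1)}=\bar y^{(-1)}=0$.
\For{$t=0,1,\dots$, at every node $i$}
\State Compute, by a common rule, an orthonormal basis $U\in\R^{d\times s}$ of $\cS_k(x^{(t)})$. Put $\varsigma=\delta/\sqrt s$.
\State Compute a mini-batch gradient $g_i^{(t)}$ at $x^{(t)}$.
\State $q_i=\operatorname{round}\big(U^\top(g_i^{(t)}-y_i^{(t-1)})/\varsigma\big)\in\mathbb Z^s$ and $y_i^{(t)}=U\big(U^\top y_i^{(t-1)}+\varsigma q_i\big)$.
\State Sum $q=\sum_iq_i$ up a spanning tree and send it back down.
\State $\bar y^{(t)}=U\big(U^\top\bar y^{(t-1)}+\varsigma q/n\big)$ and $x^{(t+1)}=\prox_{\eta h}\big(x^{(t)}-\eta\bar y^{(t)}\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Residual Quantization and Aggregation.} As in \cite{choco,malcom}, nodes quantize the difference from their previous estimate. Integers are sent with a signed Elias code. We aggregate along a tree so that all nodes hold the same model, which serves as the side information of the code.

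\begin{lemma}\label{lem:code}
Suppose Assumption~\ref{as} holds and $\|x^{(t)}\|\le\bar R$. Then $\|y_i^{(t)}-g_i^{(t)}\|\le\delta$ and $\bar y^{(t)}=\frac1n\sum_iy_i^{(t)}$. In iteration $t$, each link carries at most $Cs\log\big(2n(1+r_t/\delta)\big)$ bits, where $r_t=\max_i\|g_i^{(t)}-y_i^{(t-1)}\|$.
\end{lemma}

\section{Convergence Analysis}

Let $h$ be $\mu\|x\|_1$, with $\mu\ge0$, plus the indicator of the ball $\|x\|\le R$. This is the objective of \cite{malcom} with a norm constraint. Following \cite{dd}, we measure stationarity by the gradient of the Moreau envelope $\cM(x)=\min_z\{\cF(z)+K\|z-x\|^2\}$.

\begin{theorem}\label{th:conv}
Suppose Assumption~\ref{as} holds and $\cF(x^{(0)})-\inf\cF\le\Delta$. Given the past, let the mini-batch gradients be independent and unbiased, with variance at most $\sigma^2$. Then \alg\ with $\bar R=R$ and $\eta\le1/(2K)$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla\cM(x^{(t)})\|^2\le\frac{4\Delta}{\eta T}+\frac{8K\eta\sigma^2}{n}+12\delta^2 .
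\]
In each iteration, each link carries at most
\[
C_\cA\big((\rho R^2/\delta)^4+p^2\big)\log\big(2n(1+(G+KR)/\delta)\big)
\]
bits. Moreover, $x^{(t)}$ is within $\delta(e^{K\eta t}-1)/K$ of the iterate of uncompressed proximal SGD on the same mini-batches.
\end{theorem}

Lemma~\ref{lem:code} and Theorem~\ref{th:conv} are proved in Appendix~\ref{app:conv}.

\textbf{Remark.} With the best $\eta$, the first two terms are $\mathcal O(\sigma\sqrt{K\Delta/(nT)}+K\Delta/T)$. Choosing $\delta^2$ of that order gives a linear speedup in $n$, and the message size remains independent of the widths.

\section{Communication Bit Rate Analysis}

We now count the bits of an entire run, with $h=0$ and full local gradients. We assume
\begin{equation}\label{eq:class}
\|x^{(0)}\|\le R,\qquad F(x^{(0)})-\inf F\le\Delta\le\epsilon R .
\end{equation}
The last inequality can always be arranged by increasing $R$. The nodes must output a model $x$ with
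\begin{equation}\label{eq:task}
\|\nabla F(x)\|\le\epsilon\qquad\text{and}\qquad F(x)\le F(x^{(0)}).
\end{equation}
Without the second condition, they could discard $x^{(0)}$ and search among models whose neurons are all equal. Put
\[
T_\epsilon=K\Delta/\epsilon^2,\qquad k_\epsilon=\lceil(\rho R^2/\epsilon)^2\rceil .
\]

\begin{theorem}\label{th:upper}
Suppose Assumption~\ref{as} and \eqref{eq:class} hold. Run \alg\ with full batches, $\eta=1/K$, $\delta=\epsilon/4$ and $\bar R=9R$, and output the first $x^{(t)}$ with $\|\bar y^{(t)}\|\le3\epsilon/4$. The output satisfies \eqref{eq:task}. Over the whole run, each link carries at most
\[
C_\cA\min\{d,(k_\epsilon+p)^2\}\,\big((1+T_\epsilon)\log(2n)+\log(1+G/\epsilon)\big)
\]
bits.
\end{theorem}

For the converse, consider the \emph{two-hidden-layer architecture} $x=(A,W,B,z)$. It has input weights $A\in\R^{m\times p}$, middle weights $W\in\R^{m\times m}$, output weights $B\in\R^{m\times p}$, and an output bias $z\in\R^p$. One permutation acts on the rows of $A$ and $W$. Another acts on the rows of $B$ and the columns of $W$. Protocols are those of Yao's model with public coins, and each node knows its loss completely.

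\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C_0>0$ with the following property. For the two-hidden-layer architecture, let
\[
k_*=\min\{m,k_\epsilon\},\qquad T_*=\min\{K,\sqrt{\rho\epsilon}\}\,\Delta/\epsilon^2 .
\]
Suppose $\Delta\le\epsilon R$, $T_*\ge C_0$, $G\ge C_0\epsilon$ and $C_0T_*\log(2k_*)\le p\le k_*$. Split the nodes into two sets of at least $n/3$ nodes each. Consider any protocol that achieves \eqref{eq:task} with probability at least $2/3$ on every instance satisfying Assumption~\ref{as} and \eqref{eq:class}. In the worst case, it sends at least $c_0T_*k_*^2$ bits between the two sets.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Remark (tightness).} Suppose, in addition, that $\rho\epsilon\ge K^2$ and $\log(G/\epsilon)\le T_\epsilon$. For two nodes the theorems then match up to constants, and the bit complexity is
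\[
\Theta\big(T_\epsilon\min\{m,k_\epsilon\}^2\big).
\]
So the cost grows like the number of parameters up to width $k_\epsilon$, and not at all beyond it. On a ring, the load of the busiest link is determined up to a factor $\log n$. When $\rho\epsilon<K^2$, a further factor $K/\sqrt{\rho\epsilon}$ separates the bounds.

\textbf{Remark (both assumptions are needed).} Letting $\rho\to\infty$ in Theorem~\ref{th:lower} gives $\Omega(dT_\epsilon)$ bits for invariant losses. Without invariance, even the quadratics $\frac K2\|x-x_*\|^2$ with $\|x_*-x^{(0)}\|=4\epsilon/K$ require $\Omega(d)$ bits, by packing the sphere.

\section{Narrow Models}

Symmetry compresses the model as well as its updates.

\begin{theorem}\label{th:narrow}
For each $k\ge1$ there is a fixed subspace $\cN_k\subseteq\R^d$ of dimension at most $|\cA|(3k+p)^2$, whose models have at most $3k$ distinct neurons in each hidden group, with the following property. For every $x$ there is a random $\hat x\in\cN_k$ with $\|\hat x\|=\|x\|$ such that
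\[
|\E f(\hat x)-f(x)|\le\rho\|x\|^3/\sqrt k
\]
for every invariant $f$ with $\rho$-Lipschitz Hessian.

Conversely, take the two-hidden-layer architecture with $m\ge6k$ and $p\ge C\log(2k)$, and let $R>0$. Some such $f$ vanishes at a model of norm $R$, and is at least $c\rho R^3/\sqrt k$ on every model with at most $3k$ distinct neurons per hidden group.
\end{theorem}

\begin{corollary}\label{cor}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}
\item[(a)] If $\|x^{(0)}\|\le R$, the nodes can minimize $F$ globally over $\|x\|\le R$, to any fixed additive error, with a number of bits that does not depend on the widths.
\item[(b)] Let $x^{(0)}$ have at most $k_0$ distinct neurons per hidden group, and let $F(x^{(0)})-\inf F\le\Delta$. Then the nodes can find $x$ satisfying \eqref{eq:task} and $\nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I$. The bits per link are polynomial in $|\cA|$, $k_0$, $p$, $T_\epsilon$, $\Delta\sqrt\rho\,\epsilon^{-3/2}$ and $\log(n+G/\epsilon+K/\sqrt{\rho\epsilon})$.
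\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:narrow}. The cost in (a) is exponential in $\dim\cN_k$. Part (b) needs no norm bound.

\section{Conclusion}

For invariant losses with a Lipschitz Hessian, training a network of any width costs no more bits than training one of width about $(\rho R^2/\epsilon)^2+p$. In the range of Theorem~\ref{th:lower}, this threshold is sharp.

The results are worst-case statements, and we report no experiments. They give a saving only when $\rho R^2/\epsilon\ll\sqrt m$. This covers norm-constrained smooth networks of large width. It does not cover ReLU activations or standard random initializations, whose norm grows with $m$. Two questions remain open: the exact cost when $\rho\epsilon<K^2$, and a gossip version in which nodes hold slightly different models.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:sub}}\label{app:sub}

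Write $R=\|x\|$ and $R_v=\|X_v\|_F$, and let $r_{v,i}$ be the norm of row $i$ of $X_v$. Light neurons have $r_{v,i}\le R_v/\sqrt k$. In each wide group, number the neurons so that $1$ and $2$ are the light neurons of smallest and second smallest norm.

For light $i\ne1$ put $\zeta_{v,i}=(e_i-e_1)/\sqrt2$. Each of the transpositions $(1\,i)$ and $(2\,i)$ moves $x$ by at most $2\sqrt2\,r_{v,i}$. The mean minimizes the sum of squared distances, so every matrix $N$ with $m_v$ columns satisfies
\begin{equation}\label{eq:var}
\|NQ_v\|_F^2\le2\sum_{i\ne1\text{ light}}\|N\zeta_{v,i}\|^2 .
\end{equation}
For a permutation $\pi$ of a hidden group, invariance gives
\[
\nabla f(\pi x)=\pi\nabla f(x),\qquad\nabla^2f(\pi x)=\pi\nabla^2f(x)\pi^\top .
\]

\textbf{Step 1: on light neurons the gradient is nearly affine.} Fix a wide $v$. Let $\mathcal R_v$ be the space in which the rows of $X_v$ live. Let $\Gamma_v$ be formed from $\nabla f(x)$ as $X_v$ is formed from $x$. Let $J_i:\mathcal R_v\to\R^d$ send $y$ to the model with $X_v=\zeta_{v,i}y^\top$ and all other weights zero. This map is an isometry, and $J_i^\top x=X_v^\top\zeta_{v,i}$ has norm at most $\sqrt2\,r_{v,i}$. Put
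\[
H^i=J_i^\top\nabla^2f(x)J_i,\qquad H_v=J_2^\top\nabla^2f(x)J_2 .
\]

The transposition $\pi=(1\,i)$ acts as $I-2J_iJ_i^\top$. Hence $\nabla f(\pi x)-\nabla f(x)=-2J_iJ_i^\top\nabla f(x)$. By Taylor's theorem, this vector is within $2\rho\|J_i^\top x\|^2$ of $-2\nabla^2f(x)J_iJ_i^\top x$. Applying $J_i^\top$ gives
\[
\|J_i^\top\nabla f(x)-H^iJ_i^\top x\|\le2\rho r_{v,i}^2 .
\]
The transposition $\pi'=(2\,i)$ satisfies $\pi'J_2=J_i$. Hence $H^i=J_2^\top\nabla^2f(\pi'x)J_2$, and $\|H^i-H_v\|_\op\le2\sqrt2\rho r_{v,i}$. Together these bounds give $\|(\Gamma_v-X_vH_v)^\top\zeta_{v,i}\|\le6\rho r_{v,i}^2$. By \eqref{eq:var},
\begin{equation}\label{eq:s1}
\|Q_v(\Gamma_v-X_vH_v)\|_F^2\le72\rho^2\sum_{i\text{ light}}r_{v,i}^4\le72\rho^2R_v^4/k .
\end{equation}

\textbf{Step 2: $H_v$ is nearly scalar on the light neurons of adjacent groups.} Let $u$ be a wide group joined to $v$ by the set of matrices $\cA_{vu}$. A permutation $\pi$ of $u$ acts on $\mathcal R_v$ and commutes with $J_2$. Therefore
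\begin{equation}\label{eq:comm}
\|\pi H_v\pi^\top-H_v\|_\op\le\rho\|\pi x-x\| .
\end{equation}
For light $j\ne1$ in $u$, let $L_j:\R^{\cA_{vu}}\to\mathcal R_v$ be the isometry that sends $(\beta_a)_a$ to the vector with $\beta_a\zeta_{u,j}$ in block $a$. Put $\lambda=L_2^\top H_vL_2$. Its entry $\lambda_{ab}$ is the Hessian of $f$ evaluated on two copies of $\zeta_{v,2}\zeta_{u,2}^\top$, placed in the matrices $a$ and $b$. So $\lambda$ is symmetric, and it is unchanged when the roles of $v$ and $u$ are exchanged.

The transposition $\pi=(1\,j)$ acts on $\mathcal R_v$ as $I-2L_jL_j^\top$. Consequently
\[
(\pi H_v\pi-H_v)L_j=-2(I-L_jL_j^\top)H_vL_j,
\]
and \eqref{eq:comm} gives $\|(I-L_jL_j^\top)H_vL_j\|_\op\le\sqrt2\rho r_{u,j}$. Applying \eqref{eq:comm} to $(2\,j)$ gives $\|L_j^\top H_vL_j-\lambda\|_\op\le2\sqrt2\rho r_{u,j}$. Hence
\[
\|H_vL_j-L_j\lambda\|_\op\le3\sqrt2\rho r_{u,j}.
\]

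Define a symmetric operator $\hat H_v$ on $\mathcal R_v$ by $(\hat H_vy)_a=\sum_{b\parallel a}\lambda_{ab}y_b$, where $\lambda_{ab}=0$ unless both ends of $a$ are wide. Then $\hat H_vL_j=L_j\lambda$. Let $\hat Q_v$ act on block $a$ as $Q_{u(a)}$, where $u(a)$ is the other end of $a$. Using \eqref{eq:var} in each block,
\begin{equation}\label{eq:s2}
\|(H_v-\hat H_v)\hat Q_v\|_F^2\le36\rho^2\sum_{a\text{ meets }v}R_{u(a)}^2\le36D\rho^2R^2 .
\end{equation}

\textbf{Step 3: projection.} Let $P_v$ project onto $E_v^\perp$. The three parts of the definition of $E_v$ give, in order,
\[
P_v=P_vQ_v,\qquad P_vX_v=P_vX_v\hat Q_v,\qquad\|P_vX_v\|_\op\le R_v/\sqrt k .
\]
Thus $P_v(\Gamma_v-X_v\hat H_v)=P_vQ_v(\Gamma_v-X_vH_v)+P_vX_v\hat Q_v(H_v-\hat H_v)$. By \eqref{eq:s1} and \eqref{eq:s2},
\[
\|P_v(\Gamma_v-X_v\hat H_v)\|_F\le(\sqrt{72}+6\sqrt D)\,\rho RR_v/\sqrt k\le15\sqrt D\,\rho RR_v/\sqrt k .
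\]
Let $Y_a=\nabla_{W_a}f(x)-\sum_{b\parallel a}\lambda_{ab}W_b$. Up to transposition, these are the blocks of $\Gamma_v-X_v\hat H_v$. If $a$ has its rows in $v$ and its columns in $u$, put $C_a=(I-P_v)Y_a(I-P_u)$, with $P=0$ for groups that are not wide. Then $C_a\in E_v\otimes E_u$ and
\[
\|Y_a-C_a\|_F^2\le\|P_vY_a\|_F^2+\|Y_aP_u\|_F^2 .
\]
Summing over $a$ and using \eqref{eq:mass}, the squared distance from $\nabla f(x)$ to $\cS_k(x)$ is at most $450D\rho^2R^4/k$. \qed

\subsection{Proofs of Lemma~\ref{lem:code} and Theorem~\ref{th:conv}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
A mini-batch loss satisfies the hypotheses of Theorem~\ref{th:sub}, so $\|g_i^{(t)}-UU^\top g_i^{(t)}\|\le\delta/2$. Rounding gives $\|y_i^{(t)}-UU^\top g_i^{(t)}\|\le\varsigma\sqrt s/2=\delta/2$. The identity for $\bar y^{(t)}$ follows by induction.

An integer $z$ costs at most $C\log(2+|z|)$ bits. By concavity, a vector $q\in\mathbb Z^s$ costs at most $Cs\log(2+\|q\|/\sqrt s)$ bits. Every partial sum of the $q_i$ has norm at most $n\sqrt s\,(r_t/\delta+1/2)$, and each tree link carries two such sums.
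\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
We follow \cite{dd} and add a bias term. Write $x=x^{(t)}$, let $\tilde x$ be the minimizer that defines $\cM(x)$, and put $e=\|x-\tilde x\|$. Then $\|\nabla\cM(x)\|=2Ke$ and
\[
\tilde x=\prox_{\eta h}\big(\tilde x+2K\eta(x-\tilde x)-\eta\nabla F(\tilde x)\big).
\]
The proximal map is nonexpansive, so $\|x^{(t+1)}-\tilde x\|\le\|w-\eta(\bar y^{(t)}-\nabla F(x))\|$, where
\[
w=(1-2K\eta)(x-\tilde x)-\eta\big(\nabla F(x)-\nabla F(\tilde x)\big),\qquad\|w\|\le(1-K\eta)e .
\]
By Lemma~\ref{lem:code}, $\bar y^{(t)}-\nabla F(x)$ is a centered vector of variance at most $\sigma^2/n$ plus a vector of norm at most $\delta$. Using $K\eta\le1/2$,
\begin{align*}
\E_t\|x^{(t+1)}-\tilde x\|^2&\le(1-K\eta)^2e^2+2\eta e\delta+2\eta^2(\sigma^2/n+\delta^2)\\
&\le(1-K\eta)e^2+2\eta^2\sigma^2/n+3\eta\delta^2/K .
\end{align*}
Since $\cM(x^{(t+1)})\le\cF(\tilde x)+K\|x^{(t+1)}-\tilde x\|^2$, we get
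\[
\E_t\cM(x^{(t+1)})\le\cM(x)-\tfrac\eta4\|\nabla\cM(x)\|^2+2K\eta^2\sigma^2/n+3\eta\delta^2 .
\]
Summing over $t$ proves the rate. The bit count follows from Lemma~\ref{lem:code}, \eqref{eq:dim} and $r_t\le2(G+2KR)+\delta$. Finally, the distance $e_t$ to the uncompressed iterate satisfies $e_0=0$ and $e_{t+1}\le(1+K\eta)e_t+\eta\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Suppose $\|x^{(t)}\|\le9R$. Then $\|\bar y^{(t)}-\nabla F(x^{(t)})\|\le\epsilon/4$. If the method stops, $\|\nabla F(x^{(t)})\|\le\epsilon$. Otherwise the error is at most $\|\bar y^{(t)}\|/3$, and smoothness gives
\[
F(x^{(t)})-F(x^{(t+1)})\ge\frac{\|\bar y^{(t)}\|^2}{6K}\ge\frac\epsilon8\|x^{(t+1)}-x^{(t)}\| .
\]
So the path has length at most $8\Delta/\epsilon\le8R$, and by induction all iterates have norm at most $9R$. Each step has length at least $3\epsilon/(4K)$, so there are at most $11T_\epsilon$ steps.

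We have $r_0\le G$, and $r_t\le\delta+K\|x^{(t)}-x^{(t-1)}\|$ for $t\ge1$. Hence $\sum_{t\ge1}\log(1+r_t/\delta)\le CT_\epsilon$. Lemma~\ref{lem:code} and \eqref{eq:dim} finish the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We build a loss whose solutions reveal $M$ short secrets, each of which costs about $k^2$ bits to find. Chains of stages are standard in oracle lower bounds \cite{carmon}, and local search with a potential split between two parties is studied in \cite{bdn}. The decoy argument below is in the spirit of \cite{gp}.

\subsubsection{A Two-Party Search Problem}

For each $t\le M$, Alice holds $\omega_t=(\alpha_t,s_t)\in\mathbb F_2^q\times\mathbb F_2^l$ and a set $\cJ_t^1\subseteq\mathbb F_2^l$. Bob holds $Y_t\in\mathbb F_2^{l\times q}$ and a set $\cJ_t^2\subseteq\mathbb F_2^l$. For $\omega=(\alpha,s)$ write $Y_t(\omega)=Y_t\alpha+s$, and put $j_t=Y_t(\omega_t)$. An input is \emph{legal} if $\cJ_t^1\cap\cJ_t^2=\{j_t\}$ for all $t$.

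\begin{lemma}\label{lem:cc}
Let $2^l\ge CM^3q$ and $q\ge Cl$. Suppose that in some protocol Alice outputs $(j_1,\dots,j_M)$ with probability at least $2/3$ on every legal input. Then the protocol uses more than $Mq/10$ bits in the worst case.
\end{lemma}

\begin{proof}
Suppose not. Append the output to the transcript $\Pi$, which then has at most $Mq/5$ bits.

Generate the sets as follows. For each $t$ and $j$, independently choose a uniformly random owner among the two parties, and put $j$ in the owner's set with probability $1/2$. Then add $j_t$ to both sets. We claim that if an independent uniform \emph{decoy} $j'_t$ is also added to both sets for every $t$, the output is still $(j_t)_t$ with probability at least $0.65$.

Add the decoys one at a time. At step $t$, fix the public coins, all data of the other indices, and $\omega_t,Y_t$. For $j\ne j_t$, let $I_j$ be the mutual information between $\Pi$ and the two membership bits of $j$, given the owners. By independence, $\sum_jI_j\le Mq$.

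Once the other owners are fixed, the other memberships act as private coins. Let $\Pi_{bb'}$ be the law of the transcript when the bits of $j$ are $(b,b')$. We use two facts from \cite{bjks} about the Hellinger distance $\mathsf h$:
\begin{itemize}
\item the conditional information is at least $\frac12\mathsf h^2(\Pi_{00},\Pi_{10})+\frac12\mathsf h^2(\Pi_{00},\Pi_{01})$;
\item $\mathsf h(\Pi_{00},\Pi_{11})=\mathsf h(\Pi_{01},\Pi_{10})$.
\end{itemize}
By the triangle and Jensen inequalities, putting $j$ in both sets changes the law of $\Pi$ by at most $C\sqrt{I_j}$ in total variation. A uniform decoy therefore changes it by at most $C\sqrt{Mq/2^l}$. The sum over $t$ is at most $0.01$, which proves the claim.

Now let Alice and Bob hold independent uniform vectors $\alpha_t,\beta_t\in\mathbb F_2^q$, and put $\kappa_t=\langle\alpha_t,\beta_t\rangle$. With public coins they draw uniform $Y_t^0,j_t^0,j_t^1$ and the disjoint random sets above. They add both $j_t^0$ and $j_t^1$ to both sets, and they set
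\[
Y_t=Y_t^0+(j_t^0+j_t^1)\beta_t^\top,\qquad s_t=j_t^0+Y_t^0\alpha_t .
\]
Then $j_t=j_t^{\kappa_t}$. Given $\alpha_t$ and $\beta_t$, the triple $(Y_t,j_t,j_t^{1-\kappa_t})$ is uniform, and $s_t=j_t+Y_t\alpha_t$. So $j_t^{1-\kappa_t}$ is an independent uniform decoy. Also, $j_t^0\ne j_t^1$ for all $t$ with probability at least $0.99$.

The parties therefore learn $\sum_t\kappa_t$ with probability at least $0.64$. This is the inner product modulo $2$ of two uniform strings of length $Mq$. Computing it with that probability needs $Mq/2-C$ bits \cite{cg}, a contradiction.
\end{proof}

\subsubsection{Smooth Invariant Coordinates}

Fix a smooth nonincreasing $\theta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. We use the standard fact that dimension $C\log(2N)$ contains $N$ unit vectors whose inner products are at most $0.1$ in absolute value.

Let $k\le m$ and $p\ge C\log(2k)$, and take such vectors $b_1,\dots,b_k\in\R^p$ as \emph{labels}. For $A\in\R^{m\times p}$ with rows $A_i$, let $y_a=\big(\theta(4\|A_i-b_a\|^2)\big)_{i\le m}$. Let $\Phi(A)\in\R^{k\times m}$ have rows $2y_a/(1+\|y_a\|^2)$. These rows have disjoint supports, so $\Phi\Phi^\top$ is diagonal with entries in $[0,1]$. It equals $I$ at the matrix $A_\star$ whose rows are $b_1,\dots,b_k,0,\dots,0$.

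Put $S(W)=W(I+W^\top W)^{-1}$. Let $r_0\ge1$ and $\tau=r_0/\sqrt{2k}$. For $Z\in\R^{k\times k}$ define
\[
\ell_Z^\circ(A,W,B)=\tau\big\langle Z,\ \Phi(A/\tau)S(W/\tau)\Phi(B/\tau)^\top\big\rangle,\qquad
P(A)=r_0\Big(1-\frac{\|\Phi(A/\tau)\|_F^2}{k}\Big).
\]

\begin{lemma}\label{lem:coord}
Let $\|Z\|_\op\le k^{-1/2}$. The functions $\ell_Z^\circ$ and $P$ are invariant. Their second derivatives have norm at most $C/r_0$, and their third derivatives have norm at most $C\sqrt k/r_0^2$. Moreover, $\|\nabla\ell_Z^\circ\|\le C$ and $\|\nabla_W\ell_Z^\circ\|\le1$.
\end{lemma}

\begin{proof}
Invariance follows from $\Phi(\pi A)=\Phi(A)\pi^\top$ and $S(\pi W\pi'^\top)=\pi S(W)\pi'^\top$. We claim that along any unit direction, each $N\in\{\Phi,S\}$ satisfies
\begin{equation}\label{eq:sch}
\|N\|_\op\le1,\qquad\|N'\|_F\le C,\qquad\|N''\|_*+\|N'''\|_*\le C,\end{equation}
where $\|\cdot\|_*$ is the nuclear norm.

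For $\Phi$, let $\beta_a$ be the norm of the direction restricted to the rows with $\|A_i-b_a\|\le1/2$. Then $\sum_a\beta_a^2\le1$. The map $y\mapsto2y/(1+\|y\|^2)$ has dimension-free derivative bounds, so row $a$ of the $j$-th derivative of $\Phi$ has norm at most $C\beta_a^j$. The nuclear norm is at most the sum of the row norms, which gives \eqref{eq:sch}.

For $S$, let $\mathcal W=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ and $\mathcal G=(\mathcal W-\mathrm iI)^{-1}$, so that $\|\mathcal G\|_\op\le1$. The real part of $\mathcal G$ is the same block matrix formed from $S(W)$. The $j$-th derivative of $\mathcal G$ is $(-1)^jj!\,\mathcal G(\mathcal W'\mathcal G)^j$. This gives \eqref{eq:sch}, with $\|S'\|_F\le1$.

Now expand a derivative of order $j\in\{2,3\}$ by the product rule. Each term has one factor bounded in nuclear norm, or two factors bounded in Frobenius norm. Its other factors are bounded in operator norm. So the derivative is at most $C\tau^{1-j}\|Z\|_\op$ for $\ell_Z^\circ$, and at most $Cr_0\tau^{-j}/k$ for $P$. These are the stated bounds, and polarization extends them from directional derivatives to norms. The first-order bounds use $\|Z\|_F\le1$.
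\end{proof}

For a Haar matrix $O\in SO(k)$, concentration of measure gives $\Pr(|\operatorname{tr}O|>tk)\le2e^{-ct^2k^2}$ \cite{meckes}. By a union bound, for large $k$ there are $e^{ck^2}$ matrices $Z=O/\sqrt k$ whose pairwise inner products are at most $10^{-5}$ in absolute value. We index $M2^{q+l}$ of these \emph{codewords} as $Z_{t,\omega}$.

In any Euclidean space, let $\sat$ be the radial map that changes the radius $r$ to $\int_0^r\theta(s-70)\,ds$. It is $1$-Lipschitz, is the identity up to radius $70$, is bounded by $71$, and has dimension-free derivative bounds. Put
\[
\ell_{t,\omega}(x)=\ell^\circ_{Z_{t,\omega}}(A,\sat(W),B).
\]
These are the inner products of the codewords with a single matrix of norm at most $71$. If $N$ of them are at least $1/2$, then $N^2/4\le71^2(N+10^{-5}N^2)$. Hence
\begin{equation}\label{eq:few}
\#\{(t,\omega):\ell_{t,\omega}(x)\ge1/2\}\le C .
\end{equation}

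\subsubsection{Registers}

Take $M$ disjoint blocks $z_1,\dots,z_M$ of the output bias, each of dimension $Cl$. Choose unit vectors $c_j$, $j\in\mathbb F_2^l$, in that dimension, with inner products at most $0.1$ in absolute value. Put $g_j(w)=\langle w,c_j\rangle-0.8\|w\|$. The sets $\{g_j>0\}$ are disjoint, and $g_j(w)\ge1$ implies $\|w\|\ge\langle w,c_j\rangle\ge5$.

Let $\bar r\ge70$ be a constant to be chosen. Let $\phi$ be smooth, bounded and nondecreasing, with $\phi=0$ on $(-\infty,1]$ and $\phi'=10\bar r$ on $[2,\bar r]$. Define $V_t=V_t^1+V_t^2$, where
\[
V_t^1(w)=\tfrac12\|w\|^2+\sum_{j\notin\cJ_t^1}\phi(g_j(w)),\qquad V_t^2(w)=-\sum_{j\in\cJ_t^2}\phi(g_j(w)).
\]
On a legal input, $\phi(g_j)$ has coefficient $-1$ in $V_t$ for $j=j_t$, and coefficient $0$ or $1$ otherwise. Call $w$ \emph{locked} if $\|w\|>\bar r$ and $\langle w,c_{j_t}\rangle>0.9\|w\|$. A locked vector determines $j_t$.

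\begin{lemma}\label{lem:reg}
Let the input be legal, and let $w$ not be locked.
\begin{enumerate}
\item[(a)] If $\|w\|\ge20$, then $\|\nabla V_t(w)\|\ge0.4\|w\|$.
\item[(b)] $\|\nabla V_t(w)-25c_{j_t}\|>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $w=0$ is clear. Write $r=\|w\|$, $\hat w=w/r$, $c_\star=c_{j_t}$ and $\gamma=\langle\hat w,c_\star\rangle$.

Suppose $\gamma\le0.8$. Then $\nabla V_t=w+\beta(c_j-0.8\hat w)$, where either $\beta=0$, or $\beta>0$ and $g_j(w)\ge1$ for some $j\ne j_t$. The component along $\hat w$ is at least $r$, which gives (a). If $\beta=0$, then $\|w-25c_\star\|\ge15$. If $\beta>0$, then $\langle\nabla V_t-25c_\star,c_j\rangle\ge5-2.5$. This gives (b).

Suppose $\gamma>0.8$. Then $\nabla V_t=(r+0.8\beta)\hat w-\beta c_\star$ with $\beta=\phi'(g_{j_t}(w))$, so $\langle\nabla V_t,c_\star\rangle\le r-\beta/5$. This proves (b) when $r<20$. Now let $r\ge20$. If $\gamma\le0.9$, the component orthogonal to $c_\star$ has norm at least $0.43r$. If $\gamma>0.9$, then $r\le\bar r$ and $g_{j_t}(w)\in[2,\bar r]$, so $\langle\nabla V_t,c_\star\rangle\le r-2\bar r\le-r$. Either bound gives both (a) and (b).
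\end{proof}

To select the first register that is not locked, put
\[
\nu_t=\theta(\|z_t\|-\bar r+1)^2,\qquad\psi_t(z)=\nu_t\,\theta(\nu_1+\dots+\nu_{t-1}).
\]
Along any unit direction $\dot z$ we have
\begin{equation}\label{eq:gate}
\sum_t|\psi_t^{(j)}|\le C\qquad(j=0,1,2,3),
\end{equation}
with $C$ independent of $\bar r$ and $M$. To see this, note that $|\nu_t'|\le C\sqrt{\nu_t}\|\dot z_t\|$ and $|\nu_t''|+|\nu_t'''|\le C\|\dot z_t\|^2$. Only the indices with $\nu_1+\dots+\nu_{t-1}<1$ contribute to \eqref{eq:gate}. They form an initial segment on which $\sum\nu_t\le2$. By Cauchy--Schwarz, $\sum|\nu_t^{(j)}|\le C$ on this segment. The chain and product rules then give \eqref{eq:gate}.

\subsubsection{The Hard Losses}

Let $\Lambda\ge1$ be a constant to be chosen. Alice and Bob hold, respectively, the invariant functions
\begin{align*}
f^1(x)&=P(A)+P(B)+\sum_tV_t^1(z_t)+\Lambda\Big(\tfrac12\|W\|_F^2-\sum_t\psi_t(z)\,\ell_{t,\omega_t}(x)\Big),\\
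f^2(x)&=\sum_tV_t^2(z_t)-25\sum_{t,\omega}\theta\big(3-4\ell_{t,\omega}(x)\big)\,\big\langle c_{Y_t(\omega)},\sat(z_t)\big\rangle .
\end{align*}
Let $f=f^1+f^2$ and $x_0=(\tau A_\star,0,\tau A_\star,0)$. Then $\|x_0\|=r_0$ and $f(x_0)=0$.

The constants are chosen in the following order. By Lemma~\ref{lem:coord} and \eqref{eq:few}, $\|\nabla_Wf^2\|\le C_1$, with $C_1$ independent of $\Lambda$ and $\bar r$. Set $\Lambda=20(C_1+1)$. By \eqref{eq:few} and \eqref{eq:gate}, $\|\nabla_{z_t}f-\nabla V_t(z_t)\|\le C_2$, with $C_2$ independent of $\bar r$. Choose $\bar r\ge70$ with $0.4(\bar r-1)>C_2+1$.

The same estimates now show that each of $f^1,f^2$ has
\begin{equation}\label{eq:smooth}
\|\nabla f^i(x_0)\|\le C,\qquad\|\nabla^2f^i\|\le C,\qquad\|\nabla^3f^i\|\le C(1+\sqrt k/r_0^2).
\end{equation}
Here the terms $V_t^i$ act on separate blocks, and at most one $\phi(g_j)$ is active in each. Moreover,
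\begin{equation}\label{eq:gap}
f(x)\ge P(A)+P(B)-C_3M .
\end{equation}

\begin{lemma}\label{lem:land}
Let the input be legal and $1\le M\le cr_0$. If $\|\nabla f(x)\|\le1$ and $f(x)\le0$, then every $z_t$ is locked.
\end{lemma}

\begin{proof}
We have $\|\nabla V_t(z_t)\|\le C_2+1$. By Lemma~\ref{lem:reg}(a), each $z_t$ is either locked or has norm below $\bar r-1$. Suppose that $t$ is the first index that is not locked. Near $x$, we then have $\psi_t=1$ and $\psi_{t'}=0$ for $t'\ne t$.

Write $Z_\star=Z_{t,\omega_t}$, $\Phi=\Phi(A/\tau)$ and $\Psi=\Phi(B/\tau)$. The choice of $\Lambda$ gives $\|W-\nabla_W\ell_{t,\omega_t}\|_F\le1/20$. Hence $\|W\|_F\le2$, and $\sat$ is the identity near $W$. As a function of $W$, each $\ell^\circ_Z$ vanishes at $0$, has gradient $\Phi^\top Z\Psi$ there, and has Hessian at most $C/r_0$. Therefore $\|W-\Phi^\top Z_\star\Psi\|_F\le1/20+C/r_0$, and every codeword $Z$ satisfies
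\[
\big|\ell_Z^\circ-\langle Z,\Phi\Phi^\top Z_\star\Psi\Psi^\top\rangle\big|\le1/20+C/r_0 .
\]
By \eqref{eq:gap}, $\|I-\Phi\Phi^\top\|_F^2\le kP(A)/r_0\le kC_3M/r_0$, and likewise for $\Psi$. Since $\|Z_\star\|_\op=k^{-1/2}$,
\[
\|\Phi\Phi^\top Z_\star\Psi\Psi^\top-Z_\star\|_F\le2\sqrt{C_3M/r_0}.
\]
For $c$ small enough, it follows that $|\ell_Z^\circ-\langle Z,Z_\star\rangle|\le0.1$ for all codewords. So $\ell_{t,\omega_t}\ge0.9$, and all other $\ell_{t',\omega}$ are below $1/2$. Consequently
\[
\nabla_{z_t}f=\nabla V_t(z_t)-25\,(\mathrm D\sat(z_t))^\top c_{j_t}.
\]
Thus $\|\nabla V_t(z_t)\|\le26$, and Lemma~\ref{lem:reg}(a) gives $\|z_t\|\le65$. There the Jacobian of $\sat$ is the identity, so Lemma~\ref{lem:reg}(b) contradicts $\|\nabla f(x)\|\le1$.
\end{proof}

\subsubsection{Scaling}

Choose
\[
L=\frac{C\epsilon}{\min\{K,\sqrt{\rho\epsilon}\}},\qquad r_0=\frac RL,\qquad M=\Big\lfloor\frac{c\Delta}{\epsilon L}\Big\rfloor,\qquad k=\lfloor ck_*\rfloor,
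\]
and then $q=\lfloor ck^2\rfloor$ and $l=\lceil\log_2(CM^3q)\rceil$. For $C_0$ large, the hypotheses give $M=\Theta(T_*)$, $1\le M\le cr_0$ and $l=\mathcal O(\log k_*)$. They also ensure that $q\ge Cl$, that there are enough codewords, and that the labels and the registers fit in $\R^p$.

Let the two sets of nodes have sizes $n_1$ and $n_2$. Give each node of set $i$ the loss
\[
(n/n_i)\,\epsilon L\,f^i(x/L),
\]
and put $x^{(0)}=Lx_0$. Then $\|x^{(0)}\|=R$ and $F(x)=\epsilon Lf(x/L)$. By \eqref{eq:smooth}, each local loss has initial gradient at most $C\epsilon\le G$ and second derivative at most $C\epsilon/L\le K$. Its third derivative is at most
\[
C\epsilon/L^2+C\epsilon\sqrt k/R^2\le\rho .
\]
By \eqref{eq:gap}, the initial gap is at most $C_3M\epsilon L\le\Delta$. So Assumption~\ref{as} and \eqref{eq:class} hold.

Alice and Bob can each simulate one set of nodes, exchanging only the bits that cross between the sets. By Lemma~\ref{lem:land}, an output satisfying \eqref{eq:task} reveals all the $j_t$. By Lemma~\ref{lem:cc}, more than $Mq/10\ge c_0T_*k_*^2$ bits must cross. \qed

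\subsection{Proofs of Theorem~\ref{th:narrow} and Corollary~\ref{cor}}\label{app:narrow}

\begin{proof}[Proof of Theorem~\ref{th:narrow}]
The construction applies Maurey's sampling \cite{pisier} to one small block at a time, as in Lindeberg's replacement method.

Take a hidden group with $m_v>3k$, and write $R_v=\|X_v\|_F$. Sort its neurons by decreasing norm, keep the first $k$, and deal the rest cyclically into $k$ blocks. The squared norm of each dealt row is at most the average over the preceding round of $k$ rows. So each block has squared norm at most $R_v^2/k$.

Write a block as $\mathbf 1\bar w^\top+Y$, where the rows of $Y$ sum to zero, and put $r=\|Y\|_F\le R_v/\sqrt k$. If $r>0$, pick row $i$ with probability $\|Y_i\|^2/r^2$ and replace $Y$ by
\[
Y'=r\,\zeta\,Y_i^\top/\|Y_i\| .
\]
Here $\zeta$ is a fixed unit vector with zero sum whose entries after the first are equal. The new block has at most two distinct rows, $\|x\|$ is unchanged, and $\E\,Y'^\top Y'=Y^\top Y$.

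Let $\bar x$ be the model with $Y$ replaced by $0$. It is fixed by all permutations of the block. Hence, on the block, $\nabla f(\bar x)$ has equal rows and $\nabla^2f(\bar x)$ has the form $I\otimes H+\mathbf 1\mathbf 1^\top\otimes H'$. The second-order Taylor polynomial at $\bar x$ therefore takes the value $f(\bar x)+\frac12\langle H,Y^\top Y\rangle$ at $Y$, and the same expected value at $Y'$. The replacement thus changes $\E f$ by at most $\rho r^3/3$. Treating the $k$ blocks in turn changes it by at most $\rho R_v^3/(3\sqrt k)$.

Now treat the groups in turn. New rows are linear combinations of old rows, so equalities between neurons of earlier groups persist. The final pattern of equalities depends only on $k$ and the widths, and it defines $\cN_k$. Each replacement preserves $\E\|W_a\|_F^2$ for every $a$. Using $R_v^3\le\|x\|R_v^2$ and \eqref{eq:mass}, the total change is at most $\frac23\rho\|x\|^3/\sqrt k$.

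For the converse, build $\Phi$ with $6k$ labels, put $\tau=R/\sqrt{6k}$, and let
\[
f=c\rho\tau^3\big(6k-\|\Phi(A/\tau)\|_F^2\big).
\]
By \eqref{eq:sch}, its Hessian is $\rho$-Lipschitz. It vanishes at $A=\tau A_\star$. If $A$ has at most $3k$ distinct rows, then at least $3k$ rows of $\Phi$ vanish, so $f\ge3ck\rho\tau^3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By Theorem~\ref{th:narrow}, restricting the ball to $\cN_k$ raises the minimum of $F$ by at most $\rho R^3/\sqrt k$. Each $F_i$ is $(G+2KR)$-Lipschitz on the ball. The nodes add up rounded values of $F_i(x)-F_i(0)$ on a fine net of the restricted ball and choose the best point. Neither the size of the net nor the precision depends on the widths.

(b) We use neuron splitting, as in \cite{fukumizu,splitting}. Maintain a partition of each hidden group into classes of equal neurons. Let $\cL$ be the space of models fixed by the permutations that preserve every class. At $x\in\cL$ all local gradients lie in $\cL$. So we can run the descent of Theorem~\ref{th:upper} until it stops, with $\cL$ in place of $\cS_k(x)$ and $\delta=\epsilon/24$.

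At that point, choose a representative in each class. For a coordinate vector $e$ whose hidden endpoints are representatives, let $\cL_e$ be the space obtained by making those endpoints singleton classes. The lowest eigenspace of $\nabla^2F(x)$ is invariant under the class-preserving permutations. Hence some such $e$ has a nonzero projection onto it, and this projection lies in $\cL_e$. All the $\cL_e$ lie in the space $\cL'$ obtained by making every representative a singleton.

Put $\gamma=\sqrt{\rho\epsilon}$. The nodes average their Hessians restricted to $\cL'$, with operator-norm error at most $\gamma/4$. If no $\cL_e$ contains a unit vector of estimated curvature at most $-3\gamma/4$, then $\nabla^2F(x)\succeq-\gamma I$ and they stop. Otherwise they take such a vector $w$, signed so that $\langle\bar y,w\rangle\le0$. They move to $x+(\gamma/\rho)w$, replace $\cL$ by $\cL_e$, and resume the descent. This move lowers $F$ by at least
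\[
\frac{\gamma^3}{\rho^2}\Big(\frac14-\frac16-\frac1{24}\Big)=\frac{\gamma^3}{24\rho^2}.
\]
So there are at most $N=24\Delta\sqrt\rho\,\epsilon^{-3/2}$ such moves, and each adds at most one class per group. Thus $\dim\cL'\le|\cA|(2k_0+2N+p)^2$ throughout. The nodes exchange $\mathcal O(1+T_\epsilon+N)$ vectors and at most $N+1$ matrices of at most this dimension, each with logarithmic precision.
\end{proof}

\end{document}
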